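# Eager and reluctant constraints in non-convex quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the orders, in the barrier parameter $\mu$, at which constraints can become active when a logarithmic barrier is applied to a non-convex quadratic program. In the convex case only $0$, $\frac12$ and $1$ occur. In general, along a bounded trajectory of nondegenerate critical points, the constraints of orders $\alpha\in(0,1)$ and $1-\alpha$ are equal in number. Apart from rationality, this is the only restriction on the fractional orders. Global barrier minimizers over a polytope can project onto any compact semialgebraic family of sets. Even with simple bounds alone, their distance to their limit can be of order $\mu^\alpha$ with $\alpha$ exponentially small in the dimension. On an explicit family with non-isolated solutions, every bounded run of the primal-dual trust-region algorithm of Conn, Gould, Orban and Toint, with its published tolerances, is slow in the same sense.

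## 1. Introduction

This paper is concerned with the quadratic program

$$\text{minimize } f(x)=f_0+\langle g,x\rangle+\tfrac12\langle x,Hx\rangle\quad\text{subject to } c(x)=Jx-d\ge0, \tag{1}$$

where $x\in\mathbb R^n$, $J$ is $p\times n$, and $H$ is symmetric but possibly indefinite. We study the critical points of

$$\phi(x,\mu)=f(x)-\mu\sum_{i=1}^p\log c_i(x)$$

as $\mu$ decreases to zero.

Our question comes from the primal-dual trust-region algorithm of Conn, Gould, Orban and Toint (2000), which they implemented for this class of problems. Their convergence proof calls a constraint *eager* if the ratio of its multiplier to its value tends to infinity, and *reluctant* if that ratio stays bounded. To justify their tolerances they appeal to Mifflin (1975), who obtains constraint values of order $\mu$ or $\mu^{1/2}$ under suitable conditions. Without such conditions, how reluctant can a constraint be? And are the two classes related?

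Say that constraint $i$ has *order* $\alpha$ if $c_i/\mu^\alpha$ is bounded and bounded away from zero. It is then eager exactly when $\alpha>\frac12$. As a first example, minimize $x_1x_2$ on the unit square, with the additional constraint $1+x_1\ge0$. The critical points of $\phi$ satisfy

$$x_2=\frac{2x_1^2}{1+x_1^2},\qquad \mu=\frac{2x_1^3(1-x_1^2)}{(1+x_1^2)(1-3x_1^2)},$$

so the two active constraints have orders $\frac13$ and $\frac23$. We prove the following.

- The orders $\alpha$ and $1-\alpha$, for $0<\alpha<1$, always occur equally often. Each pair of distinct such orders requires its own negative eigenvalue of $H$ (Theorem 1).
- Global barrier minimizers over a polytope can project onto any compact semialgebraic family of sets, with strictly complementary limits (Theorem 3).
- On bounded trajectories of nondegenerate critical points, rationality and pairing are the only restrictions on the orders in $(0,1)$ (Theorem 4).
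- The worst rate at which such a trajectory approaches its limit is $\mu^\alpha$ with $\alpha=2^{-\Theta(p)}$ (Theorems 2 and 6). Exponentially small orders also occur for global barrier minimizers on a box (Theorem 5). On one family they occur in every bounded run of the algorithm (Theorem 6).

The closest earlier results assume convexity or an isolated solution. For monotone linear complementarity problems, and hence convex quadratic programs, the orders are $0$, $\frac12$ and $1$, and the path is analytic in $\sqrt\mu$ (Monteiro and Tsuchiya, 1996; Stoer and Wechs, 1999). Stoer and Wechs (1998) treat sufficient problems. Wright and Orban (2002) allow non-convexity under a constraint qualification and a second-order sufficient condition. Exponentially small orders are known in semidefinite programming, where they come from the curvature of the cone (Basu and Mohammad-Nezhad, 2022). Mohammad-Nezhad, Sampourmahani and Terlaky (2026) base superlinear methods on the resulting fractional expansions. We know of no earlier classification for (1).

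Several of our tools are borrowed. Sorting variables by magnitude is the layering idea of Vavasis and Ye (1996). Deza, Nematollahi and Terlaky (2008) steer central paths with redundant constraints. Encoding polynomial equations by elementary ones follows Mnëv (1988), and the use of reciprocals for this purpose follows Abrahamsen, Adamaszek and Miltzow (2022). Sums of logarithms of affine functions with non-isolated critical points, as in Sect. 4.4, are studied by Cohen, Denham, Falk and Varchenko (2011).

## 2. Notation and assumptions

### 2.1. The problem

Linear equality constraints may be added to (1). They are understood to be eliminated by parametrizing their solution set. We assume throughout that

**AS.1** there is a point $x^0$ with $c(x^0)>0$, and

**AS.2** $J$ has rank $n$.

The second assumption holds whenever the feasible set is bounded. We write $e$ for the vector of ones, $C=\operatorname{diag}(c(x))$, $Z=\operatorname{diag}(z)$ and $\|s\|_M^2=\langle s,Ms\rangle$. For positive sequences, $\sigma\ll\tau$ means $\sigma/\tau\to0$, $\sigma\lesssim\tau$ means $\sigma=O(\tau)$, and $\sigma\asymp\tau$ means $\sigma\lesssim\tau\lesssim\sigma$. Implied constants may depend on the problem and on the sequence.

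### 2.2. Sequences, scales and trajectories

A sequence $(x_k,z_k,\mu_k)$ with $0<\mu_k\to0$ is *central* with weights $w>0$ if

$$c(x_k)>0,\qquad Hx_k+g=J^Tz_k,\qquad C(x_k)z_k/\mu_k\to w. \tag{2}$$

Unless stated otherwise, $w=e$. Critical points of $\phi$, with $z=\mu C^{-1}e$, are the basic example. We often drop the index $k$.

A central sequence is *ordered* if the ratio of any two of $c_1,\dots,c_p,z_1,\dots,z_p,1,\mu$ converges in $[0,\infty]$. Every central sequence has an ordered subsequence. Its *scales* are the sequences $c_i$ and $z_i$, identified when they are related by $\asymp$. Since $z_i\asymp\mu/c_i$, the set of scales is invariant under $\sigma\mapsto\mu/\sigma$. A scale other than $1$, $\sqrt\mu$ and $\mu$ is *anomalous*. We put

$$w(\sigma)=\sum_{i:\;c_i\asymp\sigma}w_i .$$

A *regular trajectory* is a continuous map $\mu\mapsto x(\mu)$ on an interval $(0,\bar\mu)$ such that $x(\mu)$ is a critical point of $\phi(\cdot,\mu)$ with nonsingular Hessian.

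## 3. The stopping tests

The algorithm of Conn et al. (2000) ends the inner iteration for $\mu$ at a pair with $c(x)>0$ and $z>0$ such that

$$\|CZ-\mu I\|\le\mu^{1+\gamma},\qquad \|\nabla f(x)-J^Tz\|_{M^{-1}}\le\mu^{1+\gamma}. \tag{3}$$

Here $M=W+B$ is positive definite, $B=J^TC^{-1}ZJ$, and the symmetric matrices $W$ are uniformly bounded. The published choice is $\gamma=0.01$, and we allow any $\gamma\in(0,1]$. There is also a second-order test, which we shall not need. We let $(x_k,z_k)$ be the pair accepted for $\mu_k$.

We first check that these iterates become central once their multipliers are corrected.

**Lemma 1.** *Suppose that (3) holds with $\mu_k\to0$ and that $\{x_k\}$ is bounded. Then there are vectors $\hat z_k$ with $\nabla f(x_k)=J^T\hat z_k$ and $C(x_k)\hat z_k=\mu_k(e+O(\mu_k^\gamma))$.*

*Proof.* For small $\mu$ we have $z_i/c_i\ge\mu/(2c_i^2)$. Boundedness and AS.2 then give $B\succeq\kappa\mu I$ for some $\kappa>0$, and so $M\preceq O(\mu^{-1})B$. The residual $r=\nabla f-J^Tz$ therefore satisfies $\|r\|_{B^{-1}}=O(\mu^{1/2+\gamma})$.

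Put $s=B^{-1}r$ and $\hat z=z+C^{-1}ZJs$. Then $J^T\hat z=\nabla f$, and

$$c_i|\hat z_i-z_i|=\sqrt{c_iz_i}\,\sqrt{z_i/c_i}\,\big|[Js]_i\big|\le\sqrt{2\mu}\,\|s\|_B=O(\mu^{1+\gamma}).\qquad\square$$

## 4. Asymptotic theory

### 4.1. The pairing of eager and reluctant constraints

Our first result needs no boundedness and no second-order condition. It rests on the symmetry of $H$.

**Theorem 1.** *Consider an ordered central sequence with weights $w$. Then*

$$w(\sigma)=w(\mu/\sigma)\quad\text{for every anomalous scale }\sigma. \tag{4}$$

*Moreover, the number of pairs $\{\sigma,\mu/\sigma\}$ of anomalous scales is at most the number of negative eigenvalues of $H$.*

*Proof.* The vectors $v=(c(x_k),z_k,1)$ lie in the fixed linear space

$$\mathcal V=\{(Jx-hd,\,z,\,h)\mid Hx+hg=J^Tz\}\subset\mathbb R^{2p+1}.$$

For a set $\mathcal Z$ of coordinates, let $P_{\mathcal Z}$ be the orthogonal projector of $\mathcal V$ onto the subspace of its vectors that vanish on $\mathcal Z$. Restriction to $\mathcal Z$ is injective on the orthogonal complement of that subspace in $\mathcal V$. Hence $\|v-P_{\mathcal Z}v\|=O(\|v_{\mathcal Z}\|)$.

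Let $\sigma$ be a scale, or the constant $1$. Let $\mathcal Z$ be the set of coordinates of $v$ that are $\ll\sigma$, and $\mathcal Z'$ the set of those that are $\lesssim\sigma$. Define $u^\sigma=P_{\mathcal Z}v-P_{\mathcal Z'}v$. Since $v-P_{\mathcal Z}v=o(\sigma)$ and $v-P_{\mathcal Z'}v=O(\sigma)$, we have

$$\|u^\sigma\|=O(\sigma),\qquad u^\sigma=0\ \text{ on }\mathcal Z,\qquad u^\sigma=v+o(\sigma)\ \text{ on }\mathcal Z'\setminus\mathcal Z. \tag{5}$$

If $\sigma\gg1$, the last coordinate of $u^\sigma$ is zero. If $\sigma\ll1$, we make it zero by subtracting an $O(\sigma)$ multiple of $u^1$. This preserves (5), because $u^1$ is bounded, has last coordinate $1+o(1)$, and vanishes on all coordinates that are $\ll1$. For anomalous $\sigma$ we may thus write

$$u^\sigma=(Js^\sigma,\lambda^\sigma,0),\qquad Hs^\sigma=J^T\lambda^\sigma .$$

For two anomalous scales $\sigma$ and $\tau$,

$$\langle s^\sigma,Hs^\tau\rangle=\sum_{i=1}^p[Js^\sigma]_i[\lambda^\tau]_i .$$

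By (5), the $i$-th term vanishes unless $c_i\gtrsim\sigma$ and $z_i\gtrsim\tau$. Since $c_iz_i\asymp\mu$, it follows that

$$\langle s^\sigma,Hs^\tau\rangle=0\quad\text{if }\sigma\tau\gg\mu. \tag{6}$$

If $\tau=\mu/\sigma$, only the indices with $c_i\asymp\sigma$ contribute. Each contributes $(c_i+o(\sigma))(z_i+o(\tau))=\mu(w_i+o(1))$, so that

$$\langle s^\sigma,Hs^{\mu/\sigma}\rangle=\mu\,(w(\sigma)+o(1)). \tag{7}$$

The left-hand side is unchanged when $\sigma$ and $\mu/\sigma$ are exchanged. This proves (4). It also shows that $w(\sigma)>0$, because at least one of the two scales is that of a constraint.

Now let $\sigma_1\gg\dots\gg\sigma_r\gg\sqrt\mu$ be the anomalous scales above $\sqrt\mu$. By (6) and (7), the matrix of the form $H$ on the vectors $s^{\sigma_j}$, followed by the vectors $s^{\mu/\sigma_j}$, is

$$\begin{pmatrix}0&T\\T^T&*\end{pmatrix},$$

where $T$ is triangular, with positive diagonal for large $k$. This $2r\times2r$ matrix is nonsingular and has a zero principal block of order $r$. It therefore has $r$ negative eigenvalues, and $H$ has at least as many. $\square$

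For $w=e$, every reluctant constraint on an anomalous scale is thus matched with an eager one. By Lemma 1, this applies to every ordered subsequence of a bounded run. For convex problems we recover the three classical orders.

The theorem also identifies the weighted barriers $f-\mu\sum_i w_i\log c_i$ that never produce anomalous scales.

**Corollary 1.** *The weights $w$ exclude anomalous scales for all problems (1) with $p$ constraints if and only if no two disjoint nonempty sets of indices have the same total weight.*

*Proof.* Sufficiency follows from (4). Suppose that two such sets both have weight $\omega$. Take $f=x_1x_2$, with the constraint $x_1\ge0$ for each index in the first set, $x_2\ge0$ for each index in the second, and $1\ge0$ for the rest. The points $x=(\mu^{1/3},\omega\mu^{2/3})$, with $z_i=\mu w_i/c_i$, satisfy (2). $\square$

For instance, $w_i=1+2^{-i}$ has this property. From now on, $w=e$.

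### 4.2. Regular trajectories

We next bound the denominators of the orders. The counting argument is standard (compare Basu and Mohammad-Nezhad, 2022).

**Theorem 2.** *Near $\mu=0$, a bounded regular trajectory is a convergent power series in $\mu^{1/q}$ for some $q\le2^p$. In particular, it has a limit $x_*$ and $\|x(\mu)-x_*\|=O(\mu^{2^{-p}})$. Each constraint has a rational order in $[0,1]$, and for $0<\alpha<1$ the orders $\alpha$ and $1-\alpha$ occur equally often.*

*Proof.* The nondegenerate critical points form a semialgebraic set with finite fibres over $\mu$. For small $\mu$ this set is a finite disjoint union of continuous semialgebraic graphs, and the trajectory is one of them. It therefore has a convergent Puiseux expansion in $t=\mu^{1/q}$, where we take $q$ minimal.

The pair $(x,z)$ solves the $p$ equations $C(x)z=\mu e$, of degree at most two, on the affine space $\{Hx+g=J^Tz\}$. By AS.2 this space has dimension $p$. The Jacobian of these equations is nonsingular exactly when $H+J^TC^{-1}ZJ=\nabla_{xx}\phi$ is. Its determinant is thus a nonzero Laurent series in $t$.

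For small $t>0$, replacing $t$ by $\zeta t$ with $\zeta^q=1$ gives $q$ nonsingular complex solutions for the same $\mu$. They are distinct because $q$ is minimal. Bézout's theorem yields $q\le2^p$.

The identity $\langle z,c(x^0)\rangle=p\mu+\langle\nabla f(x),x^0-x\rangle$ and AS.1 show that $z$ is bounded. Hence the orders lie in $[0,1]$. The last assertion follows from Theorem 1. $\square$

### 4.3. Prescribing the barrier minimizers

We now show that nothing else restricts the fractional orders. The idea is to let $f$ be a sum of products of two constraint functions. Minimizing $\phi$ then forces each product to equal $\mu$, and such equations can perform arithmetic.

An *elementary system* is a finite set of equations in unknowns $y\in\mathbb R^L$ and a parameter $m$. Each equation is either affine in $(y,m)$ or of the form $y_{j'}=y_j^2$. Let $Y_\mu$ be the solution set for $m=\mu$. Suppose that $\|y\|_\infty\le R-1$ on $Y_\mu$ for all $\mu\in(0,1]$, and that one of these sets is nonempty.

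We build a quadratic program in the variables $y$, $m$, $u^+$, $u^-$ and $v$. Its equality constraints are the affine equations of the system. Its inequality constraints require the nonnegativity of $m$ and of both members of each of the pairs

$$\begin{array}{ll}
(R+y_j,\ u_j^+),\quad (R-y_j,\ u_j^-)&\text{for } j=1,\dots,L,\\[2pt]
\big(R^2-y_{j'},\ (u_j^++u_j^-)/(2R)\big)&\text{for each equation } y_{j'}=y_j^2,\\[2pt]
(v,\ 2L+5-\Sigma-v),&\text{where }\Sigma=m+\sum_j(u_j^++u_j^-).
\end{array} \tag{8}$$

The objective is the sum of the *terms*, namely $m$ and the product of each pair. The feasible set is bounded, and $f\ge0$ on it.

**Lemma 2.** *This program satisfies AS.1. If $0<\mu\le1$ and $Y_\mu\ne\emptyset$, the global minimizers of $\phi(\cdot,\mu)$ are exactly the points with*

$$y\in Y_\mu,\qquad m=\mu,\qquad u_j^\pm=\frac{\mu}{R\pm y_j},\qquad v\,(2L+5-\Sigma-v)=\mu. \tag{9}$$

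*Each $y\in Y_\mu$ gives two such points. At these points, one member of each pair is $\asymp1$ and the other is $\asymp\mu$. The Hessian of $\phi$ is positive definite there if the Jacobian of the system with respect to $y$ has rank $L$.*

*Proof.* Summing over the terms $t$, we have

$$\phi=\sum_t\,(t-\mu\log t). \tag{10}$$

Each summand is at least $\mu-\mu\log\mu$, with equality only for $t=\mu$.

Suppose that all terms equal $\mu$. Then $m=\mu$ and $u_j^\pm=\mu/(R\pm y_j)$, so that

$$\frac{u_j^++u_j^-}{2R}=\frac{\mu}{R^2-y_j^2}.$$

The pairs in the second line of (8) then give $y_{j'}=y_j^2$. Thus (9) holds.

Conversely, let $y\in Y_\mu$ and define $m$ and $u^\pm$ by (9). Then $R\pm y_j\ge1$ and $\Sigma\le2L+1$. The equation for $v$ has two simple positive roots, one $\asymp\mu$ and one $\asymp1$. Either root gives a strictly feasible point at which all terms equal $\mu$. This proves everything but the last assertion.

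At such a point, $\nabla_{xx}\phi=\mu^{-1}\sum_t\nabla t\,\nabla t^T$. Consider a direction that respects the equalities and is orthogonal to every $\nabla t$. It has $\delta m=0$, its component $\delta y$ solves the linearized system, and $\delta u^\pm$ and $\delta v$ are linear functions of $\delta y$. Under the rank condition, this direction is zero. $\square$

**Theorem 3.** *Let $S\subset\mathbb R^\nu\times[0,1]$ be compact and semialgebraic, and write $S_\mu=\{y\mid(y,\mu)\in S\}$. Suppose that $S_\mu\neq\emptyset$ for some $\mu>0$. Then there is a quadratic program over a polytope with the following properties.*

*(i) Whenever $\mu>0$ and $S_\mu\ne\emptyset$, the projection of the set of global minimizers of $\phi(\cdot,\mu)$ onto the first $\nu$ variables is $S_\mu$.*

*(ii) Every limit point, as $\mu\to0$, of these minimizers and their multipliers $\mu C^{-1}e$ is a global solution that satisfies strict complementarity.*

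*Proof.* A closed semialgebraic set can be written as a finite union $\bigcup_a\bigcap_b\{P_{ab}\ge0\}$, with polynomials $P_{ab}$ (Bochnak, Coste and Roy, 1998, Theorem 2.7.2). Hence $S$ is the projection of the compact set defined by

$$\theta_{ab}^4=P_{ab}(y,m)^2\ \text{ for all }a,b,\qquad \prod_a\sum_b\big(\theta_{ab}^2-P_{ab}(y,m)\big)^2=0 .$$

Introduce an unknown for each intermediate result in the evaluation of these polynomials, and compute products by $4st=(s+t)^2-(s-t)^2$. This gives an elementary system with a compact solution set, and Lemma 2 proves (i).

At a minimizer, $f=O(\mu)$, so every limit point is a global solution. The multiplier of $m\ge0$ is $1$, and the multiplier of each member of a pair is the value of the other member. For each constraint, either its value or its multiplier is therefore bounded away from zero. This proves (ii). $\square$

Thus strict complementarity places no restriction on the semialgebraic curve that the minimizers may follow. We can now complete the classification of orders.

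**Theorem 4.** *A finite multiset in $(0,1)$ is the multiset of non-integer orders of a bounded regular trajectory of some problem (1) if and only if it consists of rational numbers and is invariant under $\alpha\mapsto1-\alpha$. In that case the feasible set may be taken to be a polytope, and the trajectory to consist of global minimizers. A pair $\{r/q,\,1-r/q\}$ requires only $O(\log q)$ variables and constraints.*

*Proof.* Necessity is contained in Theorem 2. For sufficiency we may take direct products of problems, because $\phi$ is then separable. A single order $\frac12$ is obtained by minimizing $\frac12y^2$ on $[0,1]$. It remains to produce one pair with $\alpha=r/q$.

Repeated squaring turns the equations $\theta^q=m$ and $y_1=\theta^r$ into an elementary system with $L=O(\log q)$ and $R=5$. At the solution with $\theta=\mu^{1/q}$, its Jacobian has rank $L$. Append to (8) the pair $(y_1,\tilde u)$, where $\tilde u$ is a new variable that is also added to $\Sigma$.

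The proof of Lemma 2 applies to this solution with $\tilde u=\mu^{1-\alpha}$, the only change being that $\Sigma\le2L+2$. Choosing the smaller root for $v$ gives a regular trajectory of global minimizers. The new constraints have orders $\alpha$ and $1-\alpha$, and all the others have order $0$ or $1$. $\square$

### 4.4. Simple bounds

The constraints in (8) may be redundant, and their active gradients may be linearly dependent. We show next that exponentially small orders need neither feature.

**Theorem 5.** *For each $\ell\ge1$ there is a quadratic program over a box in $\mathbb R^{15\ell}$ with the following property. As $\mu\to0$, the global minimizers of $\phi(\cdot,\mu)$ converge to a global solution, and one bound constraint has order*

$$\alpha=\frac1{2^{\ell+1}+1}.$$

*The entries of $H$ and $g$ and the bounds belong to a finite set of rationals that does not depend on $\ell$.*

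*Proof.* Consider the products

$$F_0=(s+2)(t+4s+3),\qquad F_1=(s+1)(t+5s+6),\qquad F_2=(s+3)(t+3s+2).$$

Expansion shows that $F_1=F_0-(t-s^2)$ and $F_2=F_0+(t-s^2)$. For $|s|,|t|\le\frac14$, all six factors lie in $[\frac12,\frac{15}2]$, and

$$\Gamma(s,t)=\log\frac{F_0^2}{F_1F_2}=-\log\Big(1-\frac{(t-s^2)^2}{F_0^2}\Big)$$

lies between two positive constant multiples of $(t-s^2)^2$.

Take variables $y_0\in[0,\frac14]$ and $y_1,\dots,y_{\ell-1}\in[-\frac14,\frac14]$, and put $y_\ell=0$. We form two lists of affine functions of $y$, using $(s,t)=(y_{j-1},y_j)$ for $j=1,\dots,\ell$.

- The list $\mathcal B$ contains the four factors of $F_1F_2$, for each $j$.
- The list $\mathcal A$ contains the four factors of $F_0^2$ for each $j$, the function $8-b$ for each $b\in\mathcal B$, and the $2\ell$ constraint functions of the bounds on $y$.

Thus $|\mathcal B|=4\ell$ and $|\mathcal A|=10\ell$. With further variables $u_a\in[0,1]$ and $v_b\in[0,8]$, let

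$$f=\sum_{a\in\mathcal A}u_a\,a(y)+\tfrac12\sum_{b\in\mathcal B}(v_b-b(y))^2 .$$

This function is nonnegative on the box. Each $y_j$ occurs in a bounded number of the affine functions, which gives the assertion on the data.

We minimize $\phi/\mu$ over $u$ and $v$ for fixed $y$. The variable $u_a$ contributes $1+\log(a/\mu)+D(a/\mu)$, where

$$D(\lambda)=\min_{0<\xi<\lambda}\big[\xi-1-\log\xi-\log(1-\xi/\lambda)\big].$$

The inequality $-\log(1-\xi/\lambda)\ge\xi/\lambda$ and the choice $\xi=1$ give, respectively,

$$D(\lambda)\ge\log(1+1/\lambda)>0,\qquad D(\lambda)\le2/\lambda\ \text{ for }\lambda\ge2 .$$

Let $\psi(v)=-\log v-\log(8-v)$. This function is convex, and $|\psi'(b)|\le2$. The variable $v_b$ therefore contributes an amount between $\psi(b)-2\mu$ and $\psi(b)$.

The logarithms of the bounds on $y$ and of the functions $8-b$ cancel. Up to a quantity depending only on $\mu$, the partial minimum is

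$$\Theta(y)=\sum_{j=1}^\ell\Gamma(y_{j-1},y_j)+\sum_{a\in\mathcal A}D(a(y)/\mu)+O(\mu),$$

uniformly in $y$.

At the point $y_j=\mu^{\alpha2^j}$ $(0\le j<\ell)$ we have $\Theta=O(\mu^{1-\alpha})$, because $\alpha2^{\ell+1}=1-\alpha$. Since $\Gamma$ and $D$ are nonnegative, every global minimizer satisfies

$$\log(1+\mu/y_0)=O(\mu^{1-\alpha}),\qquad y_j-y_{j-1}^2=O(\mu^{\alpha2^\ell})\quad(1\le j\le\ell).$$

The first estimate gives $y_0\gtrsim\mu^\alpha$. The second gives $y_j-y_0^{2^j}=O(\mu^{\alpha2^\ell})$ by induction on $j$. Taking $j=\ell$, we obtain $y_0\lesssim\mu^\alpha$.

It follows that $y\to0$. Stationarity gives $u_a<\mu/a(y)\to0$ and $v_b\to b(0)$. The objective vanishes at the limit, which is therefore a global solution. $\square$

### 4.5. Convergence of the outer iteration

Theorems 3–5 concern global barrier minimizers, which a local method need not find. We finally give a family on which $\phi$ has only one critical point, and on which inexact minimization does not remove the slow convergence. In the variables $y_0,\dots,y_\ell$ and $u_1,\dots,u_\ell$, consider

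$$\begin{array}{ll}\text{minimize}&y_0+\displaystyle\sum_{j=1}^\ell\big[\,y_j(u_j+y_0)+(y_j+y_{j-1})u_j\,\big]\\[4pt]
\text{subject to}&y_0\ge0,\quad y_j\ge0,\quad u_j+y_0\ge0,\quad y_j+y_{j-1}\ge0,\quad u_j\ge0\quad(1\le j\le\ell).\end{array} \tag{11}$$

Here $n=2\ell+1$ and $p=4\ell+1$. The origin is a global solution. The barrier function has the form (10), and so is bounded below.

**Theorem 6.** *(i) For every $\mu>0$, the barrier function of (11) has exactly one critical point. It is a nondegenerate global minimizer, given by*

$$y_0=\mu,\qquad y_j(y_j+y_{j-1})=y_{j-1},\qquad u_j=\mu/(y_j+y_{j-1}). \tag{12}$$

*It converges to the origin as $\mu\to0$, and $y_j/\mu^{2^{-j}}\to1$.*

*(ii) Let $\ell\ge\ell_0=\lceil2/\gamma\rceil$. Every bounded sequence satisfying (3) with $\mu_k\to0$ converges to the origin, and*

$$\|x_k\|\gtrsim\mu_k^{\gamma\,2^{\ell_0-\ell}} .$$

*Proof.* Write the $2\ell+1$ terms of the objective as

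$$y_0=\mu(1+U_0),\qquad y_j(u_j+y_0)=\mu(1+U_j),\qquad (y_j+y_{j-1})u_j=\mu(1+V_j),$$

and define $\beta_j=y_0/(u_j+y_0)$ and $\rho_j=y_{j-1}/(y_j+y_{j-1})$. Both lie in $(0,1)$.

Put $\eta=0$ in case (i) and $\eta=\mu^\gamma$ in case (ii). For every variable $\xi$ we have $0\le\xi\,\partial c_i/\partial\xi\le c_i$. In case (ii), Lemma 1 therefore gives $\xi\,\partial\phi/\partial\xi=O(\mu\eta)$, and in case (i) this quantity is zero. For $\xi=u_j$, $y_j$ and $y_0$, these relations read

$$\begin{aligned}
(1-\beta_j)U_j+V_j&=O(\eta),\\
U_j+(1-\rho_j)V_j+\rho_{j+1}V_{j+1}&=O(\eta),\\
U_0+\textstyle\sum_{j=1}^\ell\beta_jU_j+\rho_1V_1&=O(\eta),
\end{aligned} \tag{13}$$

where $\rho_{\ell+1}V_{\ell+1}=0$.

Suppose that $\rho_{j+1}V_{j+1}=O(\eta)$. The first two relations give

$$\big[1-(1-\rho_j)(1-\beta_j)\big]U_j=O(\eta),$$

and the bracket is at least $\max(\beta_j,\rho_j)$. By backward induction on $j$, and then by the third relation,

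$$\beta_jU_j,\quad\rho_jU_j,\quad U_j+V_j,\quad\rho_jV_j,\quad U_0\quad\text{are all }O(\eta). \tag{14}$$

We shall also use the identities

$$(1+U_j)(1-\beta_j)=(1+V_j)(1-\rho_j),\qquad (1+U_j)\,\beta_j=(1+U_0)\,y_j . \tag{15}$$

Both sides of the first equal $y_ju_j/\mu$, and both sides of the second equal $y_0y_j/\mu$.

In case (i), (14) says that all $U_j$ and $V_j$ vanish. Then (15) gives $y_j=\beta_j=\rho_j$, and hence (12). Conversely, (12) has a unique positive solution. All terms equal $\mu$ there, so it is a global minimizer.

The elimination above also shows that the homogeneous linear system (13) in $(U,V)$ is nonsingular. The gradients of the $2\ell+1$ terms are thus linearly independent, and the Hessian $\mu^{-1}\sum_t\nabla t\,\nabla t^T$ is positive definite. The asymptotic statements follow by induction from $y_j^2=y_{j-1}(1-y_j)$.

In case (ii), (14) and the first identity in (15) give $2U_j=\beta_j-\rho_j+O(\eta)$. In particular, $U_j$ is bounded. Multiplying by $U_j$ and using (14) again, we find $U_j^2=O(\eta)$. Hence $\beta_j-\rho_j=O(\sqrt\eta)$. The second identity in (15) now yields $\rho_j=y_j+O(\sqrt\eta)$, that is,

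$$y_{j-1}=(y_j+y_{j-1})\big(y_j+O(\sqrt\eta)\big). \tag{16}$$

Since $y_0\asymp\mu$, induction on (16) shows that every $y_j$ tends to zero. Then $\rho_j\to0$, and so $y_{j-1}\ll y_j$. It follows that $u_j=O(\mu/y_j)\to0$, and thus $x_k\to0$.

Equation (16) also gives $y_{j-1}\lesssim y_j\max(y_j,\mu^{\gamma/2})$. Consequently $y_j\gtrsim\mu^{a_j}$, where

$$a_0=1,\qquad a_j=\max\big(\tfrac12a_{j-1},\ a_{j-1}-\tfrac12\gamma\big).$$

This sequence decreases by $\gamma/2$ while it exceeds $\gamma$, and is halved from then on. Hence $a_{\ell_0}\le\gamma$ and $a_\ell\le\gamma2^{\ell_0-\ell}$. $\square$

The effect is visible in small dimensions. For $\ell=6$, that is for $13$ variables, the recurrence (12) with $\mu=10^{-16}$ gives the following approximate values.

| $y_1$ | $y_2$ | $y_3$ | $y_4$ | $y_5$ | $y_6$ |
|---|---|---|---|---|---|
| $10^{-8}$ | $10^{-4}$ | $0.010$ | $0.095$ | $0.26$ | $0.40$ |

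Yet all six variables tend to zero.

The objective gives no warning of this, since it equals $(2\ell+1)\mu$ on the trajectory. Nor does the distance to the solution set, which is $O(\sqrt\mu)$ there: every feasible point with $y_0=0$ and $u=0$ solves (11). The slow motion is a drift along that set. It affects the convergence of the iterates and the identification of the active set at their limit.

## 5. Conclusion

We have characterized the fractional orders that can occur along a bounded regular barrier trajectory of a quadratic program. They are rational, they come in pairs $\alpha$ and $1-\alpha$, and they are otherwise arbitrary. The pairing also holds along ordered subsequences of bounded runs of the primal-dual trust-region algorithm. Convergence to the limit can have an order exponentially small in the dimension, both for global barrier minimizers on a box and, on the family (11), for every bounded run.

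Two questions remain open. Theorems 2 and 6 place the worst exponent for $p=4\ell+1$ constraints between $2^{-p}$ and $2^{-(p-1)/4}$, and we have not determined the correct base. We also do not know whether every multiset in Theorem 4 can be obtained on a box.
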